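# Boosted Density Estimation Overplayed: The Exact Overfitting Time for Every Target and Every Fixed ReLU Architecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cranko and Nock boost a density by repeatedly multiplying it by the exponential of a weak classifier. Their guarantees need the target itself, or new draws from it in every round, and they conjecture that early stopping prevents overfitting. We determine how long their algorithm can run on one sample of $n$ points in $\mathbb R^d$, $d\ge2$. For $T\to\infty$ with $T\le n^2$, the $T$-th iterate is consistent in KL divergence if and only if $T=o(n^{1+1/d})$. This holds for every target density at finite divergence from the starting point, and for every fixed ReLU architecture with clipped output, whatever its number of weights. Stopping when the edge falls below $\gamma\to0$ is consistent if and only if $n\gg\gamma^{-2d/(d+1)}$, which is too few points to estimate even one such edge. The lower bound on $n$ applies to every boosting algorithm.

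## 1 Introduction

A classifier that separates data from the samples of a model also indicates how to repair the model. Cranko and Nock (2018), following Grover and Ermon (2017), turn this into a boosting algorithm, AdaBoDE, with the update
$$dQ_t\propto \exp(\alpha_tc_t)\,dQ_{t-1}.\tag{1}$$
They show that $\mathrm{KL}(P,Q_t)$ falls for as long as the classifiers $c_t$ have an edge. Their weak learner receives either the target $P$ or a new sample from it in each round. With a single training sample overfitting becomes possible, and they report it in their experiments. They conjecture (§4.1.4) that early stopping is the cure.

We prove this for AdaBoDE and give a matching lower bound. The lower bound holds at each individual target density, so no smoothness assumption can improve the threshold.

Section 2 fixes the setting. Section 3.1 finds how closely an accurate density can agree with a sample, regardless of how it is computed. Sections 3.2 and 3.3 derive the rate of overfitting and the two stopping thresholds, and Section 4 concludes. In the supplementary material, Appendix A compares our results and methods with their closest antecedents, and Appendix B contains all proofs.

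### 1.1 Related work

In supervised boosting, consistency under early stopping was proved by Zhang and Yu (2005), and by Bartlett and Traskin (2007), who allow AdaBoost $n^{1-\varepsilon}$ rounds. Finer results exist when the weak learners form a ball in a reproducing kernel Hilbert space (Wei, Yang and Wainwright, 2017). For densities, Yang and E (2021) prove generalisation under early stopping, and eventual memorisation, in a model with a kernel discriminator. Gerber, Jiang, Polyanskiy and Sun (2024) use halfspace discriminators, with an estimator constrained to a class such as the smooth densities. The iterates (1) obey no such constraint.

We know of no earlier sharp stopping threshold for (1). Table 1 compares the guarantees. Its middle row is Lemma 12 below with $R=P$.

*Table 1. Rounds and sample sizes.*

| Analysis | Rounds on $n$ points | Points needed to boost down to edge $\gamma$ |
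|---|---|---|
| Cranko and Nock, Appendix C | new sample in each round | order $\gamma^{-2}\log(T/\delta)$ per round |
| Uniform convergence | $o(n)$ | $\gg\gamma^{-2}$ in total |
| This paper (necessary and sufficient) | $o(n^{1+1/d})$ | $\gg\gamma^{-2d/(d+1)}$ in total |

## 2 Preliminaries

Fix $d\ge2$ and $w\ge1$. Let $P_n$ be the empirical measure of $n$ independent draws from $P$ on $\mathbb R^d$. We write $\nu f=\int f\,d\nu$ and $\|\nu\|_{\mathcal G}=\sup_{g\in\mathcal G}|\nu g|$, identifying sets with their indicators. Total variation is $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$.

Let $\mathcal H$ be the open and closed halfspaces, and let $\mathcal A$ be the Boolean combinations of at most $w$ halfspaces. Two scales recur:
$$\eta(k)=k^{-1/(2d)}n^{-1/2},\qquad \tau_n=\eta(n)^{-2}=n^{1+1/d}.$$

**Assumption 1 (Polyhedral classifiers).** The class $\mathcal C$ consists of functions $\mathbb R^d\to[0,1]$ and is closed under $c\mapsto1-c$. Every level set $\{c>a\}$ lies in $\mathcal A$. Every halfspace indicator is a pointwise limit of a sequence in $\mathcal C$.

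Since $c=\int_0^1\mathbf 1[c>a]\,da$, this gives $\|\nu\|_{\mathcal H}\le\|\nu\|_{\mathcal C}\le\|\nu\|_{\mathcal A}$.

**Example 1 (ReLU networks).** Take a fully connected ReLU architecture with $N$ hidden units, unrestricted weights, and an affine output clipped to $[0,1]$. On each activation pattern all units are affine, so Assumption 1 holds with $w=(N+1)2^N$. Halfspaces themselves also qualify.

The *edge* of $c_t\in\mathcal C$ is $\mu_t=(P_n-Q_{t-1})c_t$. The best edge available against $Q_t$ is $D_t=\|P_n-Q_t\|_{\mathcal C}$.

**Assumption 2 (Weak learner and step size).** For a fixed $\theta\in(0,1/2]$ and all $t\ge1$,
$$\mu_t\ge\theta D_{t-1},\qquad \theta\mu_t\le\alpha_t\le4\mu_t.$$

A sequence (1) satisfying both assumptions is called a *run*.

**Example 2 (AdaBoDE).** Subtracting $(P_nc_t+Q_{t-1}c_t)/2$ from $c_t$ leaves (1) unchanged. The shifted classifier is bounded by $1$. With this confidence bound, both of Cranko and Nock's edges, computed on the training sample, equal $\mu_t/2$. Their step size is then $\operatorname{artanh}(\mu_t/2)\in[\mu_t/2,\mu_t]$. Their weak learning assumption with $\gamma_P=\gamma_Q=\gamma/2$ reads $\mu_t\ge\gamma$.

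All probabilities refer to the sample, and limits are in probability. Each conclusion holds for all runs simultaneously, so the weak learner may be helpful or adversarial.

## 3 Limits of boosted density estimation

### 3.1 General results on fitting the sample

Suppose a boosting algorithm continues until no classifier has edge $\gamma$ on the training data. Whatever its update rule, its output satisfies $\|Q-P_n\|_{\mathcal H}\le\gamma$. This alone forces an error.

**Theorem 1.** *Let $P$ have a Lebesgue density and let $\delta\in(0,1)$. There is $b=b(P,\delta)\in(0,1)$ such that, for large $n$ and each real $k\in[1,n]$, with probability at least $1-\delta$ every probability measure $Q$ satisfies*
$$\|Q-P_n\|_{\mathcal H}\le b\,\eta(k)\implies \mathrm{TV}(P,Q)\ge b\sqrt{k/n},\tag{2}$$
$$\|Q-P_n\|_{\mathcal H}\le b\,\eta(n)\implies \mathrm{TV}(P,Q)\ge1-\delta.\tag{3}$$

The next result shows that (2) is sharp up to constants, even against the much larger class $\mathcal A$. It is the reason the architecture does not affect any exponent.

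**Theorem 2.** *For $\varepsilon,\delta\in(0,1]$ there is $L=L(d,w,\varepsilon,\delta)$ with the following property. For large $n$, every $P$ and each $k\in[1,n]$, with probability at least $1-\delta$ there is a probability measure $R=rP$ such that*
$$1/L\le r\le L,\qquad P(r-1)^2\le Lk/n,\qquad \|R-P_n\|_{\mathcal A}\le\varepsilon\,\eta(k).$$

The measure $R$ is used only in the analysis. The classifiers can barely distinguish it from $P_n$, so boosting towards the sample behaves like boosting towards $R$, which is close to $P$.

### 3.2 Overfitting under weak learning assumptions

**Theorem 3.** *Let $\delta\in(0,1)$ and $M\ge1$. There is $K=K(d,w,\delta,M)$ such that, for large $n$, every $P$ and each integer $m\in[1,M\tau_n]$, with probability at least $1-\delta$ every run satisfies*
$$\mathrm{KL}(P,Q_t)\le K\Big(\mathrm{KL}(P,Q_s)+\frac{m^{d/(d+1)}}n\Big)\quad\text{whenever }0\le t-s\le m.\tag{4}$$
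*If $P$ has a Lebesgue density, there is also $a=a(P,w,\theta,\delta,M)>0$ such that, in the same sense,*
$$\mathrm{KL}(P,Q_s)+\mathrm{KL}(P,Q_t)\ge a\,\frac{m^{d/(d+1)}}n\quad\text{whenever }m/2\le t-s\le m.\tag{5}$$

**Remark.** A run started at $Q_0=P$ therefore has $\mathrm{KL}(P,Q_T)\asymp T^{d/(d+1)}/n$ for $1\le T\le\tau_n$. Although $Q_T$ lies in an exponential family with $T$ sufficient statistics, it overfits like a model with $T^{d/(d+1)}$ parameters. Theorem 3 also allows $Q_0$ to depend on the sample. This covers Cranko and Nock's suggestion of starting from a kernel estimate.

### 3.3 Early stopping

In this subsection $P$ has a Lebesgue density, and $Q_0$ is fixed with $\mathrm{KL}(P,Q_0)<\infty$.

**Theorem 4.** *Let $T_n\to\infty$ with $T_n\le n^2$.*

*(a) If $T_n/\tau_n\to0$, then $\max_{S_n\le t\le T_n}\mathrm{KL}(P,Q_t)\to0$ for every $S_n\to\infty$ with $S_n\le T_n$.*

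*(b) If $T_n/\tau_n$ is bounded away from $0$ and $\infty$, then for each $\delta>0$ there is $a>0$ such that, for large $n$, $\mathrm{KL}(P,Q_{T_n})\ge a$ with probability at least $1-\delta$.*

*(c) If $T_n/\tau_n\to\infty$, then $\mathrm{TV}(P,Q_{T_n})\to1$.*

*In particular, $\mathrm{KL}(P,Q_{T_n})\to0$ if and only if $T_n=o(n^{1+1/d})$.*

Part (a) covers every data-dependent stopping time in $[S_n,T_n]$. The other natural rule is to stop when the weak learning assumption fails.

**Theorem 5.** *Let $0<\gamma_n\to0$, and let $T$ be the first index with $\mu_{T+1}<\gamma_n$. Then $T$ is finite with probability tending to one and $\mathrm{KL}(P,Q_T)\to0$ if and only if*
$$n\,\gamma_n^{2d/(d+1)}\to\infty.$$

In the plane, where most of Cranko and Nock's experiments take place, the thresholds are $n^{3/2}$ rounds and $\gamma^{-4/3}$ points. Edges far below the sampling error $n^{-1/2}$ can thus be boosted without losing consistency.

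## 4 Conclusion

Early stopping makes AdaBoDE consistent, and the window for stopping closes at order $n^{1+1/d}$ rounds. The target, the architecture and the quality of the weak learner affect only constants.

Our results on runs concern the algorithm that Cranko and Nock analyse. Their experiments use a variant with unbounded classifiers and other step sizes, to which only Theorem 1 applies. We have not determined the threshold for smooth activations. We have also not excluded that a run returns near $P$ after more than $n^2$ rounds.

# Supplementary material

## A Epilogue

The exponent $1/2+1/(2d)$ comes from geometric discrepancy. The lower bounds of Beck (1987) and Alexander (1990) compare a point set with one fixed regular measure. Theorem 1 lets the measure be chosen after the sample is seen, anywhere in a total variation ball. Its analytic ingredient, Lemma 6, is a version of the Sobolev embedding for shallow networks (see Mao, Siegel and Xu, 2024).

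Neither classical upper bound in discrepancy has the form needed for the threshold. That of Matoušek (1995) has no logarithm, but for networks its exponent deteriorates with the number of weights. That of Matoušek, Welzl and Wernisch (1993) has the right exponent but loses $\sqrt{\log n}$. Lemma 9 avoids both losses by treating one bounding hyperplane at a time. It uses the entropy method of Spencer (1985), with Matoušek's chaining, and passes from entropy to divergence as in Csiszár (1984).

Alon, Gonen, Hazan and Moran (2021) connected boosting with discrepancy through the γ-VC dimension; see also da Cunha, Larsen and Zou (2026). Lemma 10 extends the bound $O(\gamma^{-2d/(d+1)})$ of Alon et al. from halfspaces to every fixed ReLU architecture.

Lemma 12 is the usual multiplicative weights inequality (Freund and Schapire, 1999). Paik et al. (2025) apply inequalities of this kind systematically to early stopping. Using an earlier iterate as the comparator follows Shamir and Zhang (2013). The divergent series in Lemma 14 is an argument of Jones (1987).

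## B Proofs of formal results

Unless stated otherwise, $C$ depends only on $d$ and $w$ and may change between occurrences. The suprema whose expectations we take range over countable unions of Borel-parametrised families, so they are universally measurable. Besides textbook facts, we use three published results.

**(T1) Partitions** (Matoušek, 1992, Theorem 3.1). For integers $2\le s<N$, any $N$ points in $\mathbb R^d$ can be split into classes with sizes in $[s,2s)$ so that, for each hyperplane, at most $C(N/s)^{1-1/d}$ classes have points strictly on both sides.

**(T2) Packing** (Haussler, 1995; Matoušek, 1999, Lemma 5.14). Suppose a family of sets cuts at most $am^V$ subsets out of any $m$ points, where $V>1$. Then for every probability measure $\pi$ and $\epsilon\le1$, it contains an $\epsilon$-cover of size at most $C_{a,V}\epsilon^{-V}$ in the distance $\pi(A\triangle A')$. Halfspaces have $V=d$. Boolean combinations of boundedly many halfspaces have finite $V$.

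**(T3) Uniform covers** (Rudelson and Vershynin, 2006, Theorem 4.4). A class *$\gamma$-shatters* a finite set if, for some function $h$, each subset admits a member that is at least $h+\gamma$ on the subset and at most $h$ on the remaining points. There is an absolute $c_0>0$ with the following property. If a $[0,1]$-valued class on $N$ points $c_0$-shatters at most $m$ of them, $1\le m\le N$, then it has a sup-norm $1/4$-cover of size at most $\exp(Cm\log^2(2N/m))$. We need only the consequence $\exp(CN^{1/8}m^{7/8})$, which holds for all $m\ge1$.

### B.1 Proof of Theorem 1

**Lemma 6.** *Let $f$ be smooth and supported in $\{|x|\le\rho\}$. Suppose $h\le1$ and $\|\partial^\beta f\|_2\le Ah^{-|\beta|}$ for all $|\beta|\le d+1$. Then every finite signed measure $\nu$ satisfies*
$$|\nu f|\le C_{d,\rho}\,A\,h^{-(d+1)/2}\|\nu\|_{\mathcal H}.$$

*Proof.* Fourier inversion in polar coordinates gives $f(x)=\int_{S^{d-1}}g_u(\langle u,x\rangle)\,du$, where
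$$g_u(s)=\tfrac12(2\pi)^{-d}\int_{\mathbb R}\hat f(zu)|z|^{d-1}e^{izs}\,dz.$$
Put $G_u(z)=z|z|^{d-1}\hat f(zu)$. By Cauchy–Schwarz and Plancherel,
$$\|g_u'\|_1^2\le\pi\int(1+s^2)|g_u'|^2\,ds=C\int\big(|G_u|^2+|G_u'|^2\big)\,dz.$$
Integrating over $u$ gives
$$\int\|g_u'\|_1^2\,du\le C\int\Big[\big(|\xi|^{d+1}+|\xi|^{d-1}\big)|\hat f|^2+|\xi|^{d+1}|\nabla\hat f|^2\Big]d\xi.$$
Both powers of $|\xi|$ are at most $h^{-(d+1)}(1+|h\xi|^{2d+2})$. The functions $x_jf$ obey the same derivative bounds as $f$, up to a factor $C_{d,\rho}$. By Plancherel, the right side is therefore at most $C_{d,\rho}A^2h^{-(d+1)}$.

Since $g_u$ vanishes at $-\infty$, we have $f(x)=\iint g_u'(s)\mathbf 1[\langle u,x\rangle>s]\,ds\,du$. Integrate this against $\nu$ and apply Cauchy–Schwarz in $u$. ∎

*Proof of Theorem 1.* Here constants may depend on $P$ and $\delta$. Fix a ball $\mathcal B$ with $P(\mathcal B)\ge1-\delta/4$. Fix a smooth $\phi\ge0$ that vanishes outside $(-1,1)^d$ and whose integer translates sum to one. For $h\le1$ put $\phi_j(x)=\phi(x/h-j)$, keeping only the at most $Ch^{-d}$ indices $j\in\mathbb Z^d$ whose supports meet $\mathcal B$.

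Suppose $f=\sum_j\sigma_j\phi_j$ has $|\sigma_j|\le1$ and $N$ nonzero coefficients. Then $|f|\le1$, $|\partial^\beta f|\le Ch^{-|\beta|}$ for $|\beta|\le d+1$, and the support has volume at most $N(2h)^d$. Lemma 6 gives
$$|\nu f|\le C\sqrt{N/h}\,\|\nu\|_{\mathcal H}.\tag{6}$$

*Proof of (2).* First assume $k\ge k_0$ for a large constant $k_0$. Let $h=k^{-1/d}$ and $W=\sum_j|(P_n-P)\phi_j|$.

Choose $a_0>0$ and a set $E\subseteq\mathcal B$ of positive volume on which the density of $P$ is at least $2a_0$. Absolute continuity gives $P(\operatorname{supp}\phi_j)\le1/2$ when $k_0$ is large. By Cauchy–Schwarz,
$$\operatorname{Var}_P\phi_j\ge\tfrac12P\phi_j^2\ge u_j:=a_0\int_E\phi_j^2.$$
We have $u_j\le C/k$. Also $\sum_ju_j\ge a_02^{-d}\operatorname{vol}(E)$, because at most $2^d$ of the $\phi_j$ are nonzero at any point.

Let $Z$ be a sum of $n$ i.i.d. centred variables bounded by $1$, each of variance $v$. Hölder's inequality gives
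$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac{nv}{\sqrt{3nv+1}},$$
and the last expression increases with $v$. Since $k\le n$, there is $a_1>0$ with
$$\mathbb EW\ge\sum_j\frac{u_j}{\sqrt{3nu_j+1}}\ge2a_1\sqrt{k/n}.$$
Changing one sample point changes $W$ by at most $2/n$, so $\operatorname{Var}W\le2/n$ by Efron–Stein. For large $k_0$, Chebyshev's inequality gives $W\ge a_1\sqrt{k/n}$ with probability at least $1-\delta/2$.

On this event take $\sigma_j=\operatorname{sign}((P_n-P)\phi_j)$. By (6), every $Q$ satisfies
$$2\,\mathrm{TV}(P,Q)\ge W+(Q-P_n)f\ge\sqrt{k/n}\,\Big(a_1-C\,\frac{\|Q-P_n\|_{\mathcal H}}{\eta(k)}\Big).$$
This proves (2) for $k\ge k_0$. Smaller $k$ follow from the case $k=k_0$ by decreasing $b$.

*Proof of (3).* Let $h=(\zeta/n)^{1/d}$ for a small constant $\zeta$. Set $\sigma_j=1$ if $\phi_j$ is nonzero at some sample point, and $\sigma_j=0$ otherwise. Then $N\le2^dn$, and $f$ is supported on a set of volume at most $4^d\zeta$. By absolute continuity we may fix $\zeta$ so that $Pf\le\delta/4$.

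For large $n$, with probability at least $1-\delta/2$, we have $P_nf\ge P_n(\mathcal B)\ge1-\delta/2$. Finally, (6) gives $|(Q-P_n)f|\le C\zeta^{-1/(2d)}b\le\delta/4$ for small $b$. Hence $(Q-P)f\ge1-\delta$, with $0\le f\le1$. ∎

### B.2 Proof of Theorem 2

We first construct a measure with small divergence from $P$ and small discrepancy from $P_n$. We then bound its density by duality.

**Lemma 7.** *For every $P$ and $k\ge1$ there is a random pair $(X,Y)$ of points in $\mathbb R^d$ such that $X\sim P$, $Y$ takes at most $k$ values, and $\Pr[\mathbf 1_H(X)\ne\mathbf 1_H(Y)]\le Ck^{-1/d}$ for all $H\in\mathcal H$.*

*Proof.* The case $k<2$ is trivial. Otherwise, take $N$-point sets whose uniform measures converge weakly to $P$, and apply (T1) with $s=\lceil N/k\rceil$. For large $N$ there are at most $k$ classes, each of mass at most $4/k$.

Let $X^N$ be uniform on the $N$ points, and let $Y^N$ be a fixed point of least norm in its class. Any hyperplane strictly separates this pair with probability at most $Ck^{-1/d}$. The pairs are tight because $|Y^N|\le|X^N|$. Let $(X,Y)$ be a subsequential weak limit. Then $Y$ takes at most $k$ values. The separation bound persists because strict separation is an open condition.

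If exactly one of $X,Y$ lies in $\{\langle u,x\rangle\ge a\}$, then the hyperplane $\langle u,x\rangle=a-1/j$ strictly separates them for all large $j$. Fatou's lemma gives the claim for closed halfspaces. Open halfspaces are their complements. ∎

**Lemma 8.** *Consider a family of pairs of sets $A\subseteq A'$. Suppose that for each list of $2n$ points there are at most $N$ binary vectors such that, for every pair, one of these vectors $\beta$ satisfies $\mathbf 1_A\le\beta\le\mathbf 1_{A'}$ along the list. Then both $\mathbb E\sup[P_n(A)-2P(A')]$ and $\mathbb E\sup[P(A)-2P_n(A')]$ are at most $3\log N/n$.*

*Proof.* Let $P_n'$ come from an independent sample. By Jensen's inequality, both quantities are at most $\mathbb E\sup[P_n(A)-2P_n'(A')]$. Fix the $2n$ points and swap each pair $X_i,X_i'$ independently at random. For fixed $\beta$, the variable $Z_i=\beta(X_i)-2\beta(X_i')$ is $0$, or $-1$, or uniform on $\{1,-2\}$. In each case $\mathbb Ee^{Z_i/3}\le1$. Hence $\mathbb E\max_\beta\sum_iZ_i\le3\log N$. ∎

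**Lemma 9.** *Let $n\ge2$ and $1\le k\le n^d$. For every $P$ there is a discrete random variable $\Sigma$, jointly distributed with the sample, such that $R=\mathbb E[P_n\mid\Sigma]$ satisfies*
$$\mathbb E\,\mathrm{KL}(R,P)\le2\log(1+k/n),\qquad \mathbb E\|R-P_n\|_{\mathcal A}\le C\Big(\eta(k)\sqrt{\log(e+k/n)}+\frac{\log^2n}n\Big).$$

*Proof.* Extend the sample to i.i.d. pairs $(X_i,Y_i)$ as in Lemma 7, with law $\Pi$ and empirical measure $\Pi_n$. Put $\kappa=k^{-1/d}$.

*Step 1: reduction to small sets.* Let $S_H=\{(x,y):\mathbf 1_H(x)\ne\mathbf 1_H(y)\}$, so that $\Pi(S_H)\le C\kappa$. Let $\mathcal U$ be the Boolean combinations of at most $2w$ halfspaces in $\mathbb R^{2d}$, and put
$$\mathcal S=\{S_H\cap U:\ H\in\mathcal H,\ U\in\mathcal U\}.$$
For $A\in\mathcal A$, the value $\mathbf 1_A(x)$ is a Boolean function of $\mathbf 1_{H_1}(x),\dots,\mathbf 1_{H_w}(x)$. Replace $x$ by $y$ one argument at a time. The $i$-th difference vanishes outside $S_{H_i}$, and its level sets lie in $\mathcal U$. Therefore
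$$\mathbf 1_A(x)-\mathbf 1_A(y)=\sum_{i=1}^w\big(\mathbf 1_{S_i^+}-\mathbf 1_{S_i^-}\big)(x,y),\qquad S_i^\pm\in\mathcal S.\tag{7}$$

*Step 2: covers.* The distance $\Pi(S_H\triangle S_{H'})$ is at most the sum of the two marginal masses of $H\triangle H'$. By (T2), for each $j\ge0$ the sets $S_H$ have a $\kappa2^{-j-1}$-cover of size at most $Ck2^{jd}$.

For each centre $S_{H'}$ of positive mass, cover $\mathcal U$ under $\Pi(\cdot\mid S_{H'})$ at radius $2^{-j-1}/C$. By (T2) this needs at most $C^{j+1}$ sets, a number independent of $k$. For a centre of mass zero, one set suffices. Taking intersections gives a $\kappa2^{-j}$-cover $\mathcal S_j\subseteq\mathcal S$ with $|\mathcal S_j|\le kC^{j+1}$.

Put $\mathcal S_{-1}=\{\emptyset\}$ and $J=\lceil\log_2n\rceil$. For $0\le j\le J$, assign to each $S\in\mathcal S_j$ a nearest $S'\in\mathcal S_{j-1}$, and call $g=\mathbf 1_S-\mathbf 1_{S'}$ a *link* of level $j$. There are at most $kC^{j+1}$ such links, and each has $\Pi g^2\le C\kappa2^{-j}$.

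*Step 3: the variable $\Sigma$.* For a large constant $C'$, set
$$\ell_j=C'(j+1)+2\log(1+k/n),\qquad \Delta_j=C\Big(\sqrt{\kappa2^{-j}\ell_j/n}+\ell_j/n\Big).$$
For a link $g$ of level $j$, let $\xi_g$ be the integer nearest to $(\Pi_n-\Pi)g/(2\Delta_j)$. Bernstein's inequality gives $\Pr[|\xi_g|\ge i]\le2e^{-i\ell_j}$ for every integer $i\ge1$.

Use $-q\log q\le\sqrt q$ for the nonzero values of $\xi_g$, and $-q\log q\le1-q$ for the value zero. The entropy of $\xi_g$ is then at most $Ce^{-\ell_j/2}$. For large $C'$, the vector $\xi=(\xi_g)$ has entropy
$$\mathrm H(\xi)\le\sum_{j\ge0}kC^{j+2}e^{-C'(j+1)/2}\frac n{n+k}\le\frac{kn}{n+k}\le n\log(1+k/n).$$
Let $\mathbf Y=(Y_1,\dots,Y_n)$, $\Sigma=(\mathbf Y,\xi)$ and $\tilde R=\mathbb E[\Pi_n\mid\Sigma]$. The first marginal of $\tilde R$ is $R$. Its second marginal is the empirical measure $\Pi_n^Y$ of $\mathbf Y$.

*Step 4: divergence.* Data processing, the chain rule and convexity give
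$$\mathrm{KL}(R,P)\le\mathrm{KL}(\tilde R,\Pi)\le\mathrm{KL}(\Pi_n^Y,\Pi^Y)+\frac1n\sum_i\mathrm{KL}\big(\mathrm{Law}(X_i\mid\mathbf Y,\xi),\mathrm{Law}(X_i\mid\mathbf Y)\big).$$
The first term has mean at most $\log(1+k/n)$, because $\mathrm{KL}\le\log(1+\chi^2)$ and $\mathbb E\chi^2\le k/n$. The second has mean $\frac1n\sum_iI(X_i;\xi\mid\mathbf Y)$. The $X_i$ are independent given $\mathbf Y$, so this is at most
$$\tfrac1nI(X_1,\dots,X_n;\xi\mid\mathbf Y)\le\mathrm H(\xi)/n\le\log(1+k/n).$$

*Step 5: discrepancy.* For a link $g$ of level $j$, the value of $\Sigma$ confines $\Pi_ng$ to an interval of length $2\Delta_j$. Hence $|(\tilde R-\Pi_n)g|\le2\Delta_j$.

Each indicator in $\mathcal S$ is a sum of one link per level and a remainder $\mathbf 1_S-\mathbf 1_{S'}$, where $S,S'\in\mathcal S$ and $\Pi(S\triangle S')\le1/n$. Let $\Omega$ be the supremum of $\Pi_n(S\triangle S')$ over all such pairs. Lemma 8, applied to $\Pi$ with $A=A'=S\triangle S'$ and $N\le Cn^C$, gives $\mathbb E\Omega\le C\log n/n$. Also $\tilde R(S\triangle S')\le\mathbb E[\Omega\mid\Sigma]$.

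The second marginals of $\tilde R$ and $\Pi_n$ agree, so (7) yields
$$\mathbb E\|R-P_n\|_{\mathcal A}\le4w\Big(\sum_{j=0}^J\Delta_j+\mathbb E\Omega\Big).$$
This is the claimed bound, since $\sqrt{\kappa/n}=\eta(k)$ and $\sum_{j\le J}\ell_j\le C\log^2n$. ∎

Let $\mathcal F$ consist of the finite sums $\sum a_i\mathbf 1_{A_i}$ with $A_i\in\mathcal A$ and $\sum|a_i|\le1$. Then $\|\nu\|_{\mathcal F}=\|\nu\|_{\mathcal A}$. Put $p=2d/(d+1)$, so that $p\ge4/3$.

**Lemma 10.** *If $\mathcal F$ $\gamma$-shatters $m$ points, then $m\le C\gamma^{-p}$.*

*Proof.* We may assume $m\ge64$, since shattering even one point requires $\gamma\le2$. For a signed measure $\nu$ on the points, choose $f,f'\in\mathcal F$ realising its sign pattern and the opposite pattern. Then
$$\gamma\|\nu\|_{\ell_1}\le\nu(f-f')\le2\|\nu\|_{\mathcal A}.$$
Apply Lemma 9 with $P$ uniform on the points, $n=m$ and $k=m/64$. Pinsker's inequality gives $\mathbb E\|R-P\|_{\ell_1}\le1/4$. On the other hand, $\mathbb E\|P_n-P\|_{\ell_1}=2(1-1/m)^m\ge1/2$. Taking $\nu=R-P_n$ gives $\gamma/4\le Cm^{-1/p}$. ∎

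**Lemma 11.** *Let $k\in[1,n]$, $\lambda=k/n$, $B=\lambda/\eta(k)$ and $v_0\ge1$. If $R$ is any conditional expectation of $P_n$, then both*
$$\sup_{f\in B\mathcal F}\big[R(f-2v_0)_+-4P(f-v_0)_+\big]\quad\text{and}\quad\sup_{f\in B\mathcal F}\big[P(f-2v_0)_+-4R(f-v_0)_+\big]$$
*are nonnegative and have mean at most $C\lambda v_0^{-1/6}$.*

*Proof.* Taking $f=0$ shows nonnegativity. By Jensen's inequality it suffices to treat $R=P_n$. Note that $B^p/n=\lambda^{1+p/2}$.

For $1\le v\le B$, clip the functions $f/v-1$, $f\in B\mathcal F$, to $[0,1]$. Any set that this class $c_0$-shatters is $(c_0v/B)$-shattered by $\mathcal F$, so it has at most $C(B/v)^p$ points. Threshold the cover from (T3) at $1/2$. This verifies the hypothesis of Lemma 8 for the pairs $\{f>2v\}\subseteq\{f>v\}$, with
$$\frac{\log N}n\le C\big(\lambda^{1+p/2}v^{-p}\big)^{7/8}\le C\lambda v^{-7/6}.$$
For $v>B$ both sets are empty. Now integrate Lemma 8 over $v\ge v_0$, using
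$$(f-2v_0)_+=2\int_{v_0}^\infty\mathbf 1[f>2v]\,dv,\qquad (f-v_0)_+=\int_{v_0}^\infty\mathbf 1[f>v]\,dv.\qquad∎$$

*Proof of Theorem 2.* It suffices to obtain discrepancy $10\varepsilon\eta(k)$. Keep $\lambda$ and $B$ as in Lemma 11. Let $R_0=\rho P$ be given by Lemma 9, with $Mk$ in place of $k$ for a large constant $M$.

We have $M^{-1/(2d)}\sqrt{\log(e+M)}\to0$ as $M\to\infty$. Also $\log^2n/n=o(\eta(n))$ because $d\ge2$. By Markov's inequality and Lemmas 9 and 11, we can therefore choose $M,K,v_0$, depending only on $d,w,\varepsilon,\delta$, so that the following holds for large $n$ with probability at least $1-\delta$. First, $\mathrm{KL}(R_0,P)\le K\lambda$. Second, every $f\in B\mathcal F$ satisfies
$$\begin{aligned}
P_nf&\le R_0f+\varepsilon\lambda,\\
R_0(f-2v_0)_+&\le4P(f-v_0)_++\varepsilon\lambda,\\
P(-f-2v_0)_+&\le4R_0(-f-v_0)_++\varepsilon\lambda.
\end{aligned}$$
We work on this event.

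Let $\psi(z)=z\log z-z+1$, so that $P\psi(\rho)\le K\lambda$. Let $\bar\rho$ be $\rho$ clipped to $[4/L,L/2]$. Since $\psi(0)=1$ and $\psi(z)/z\to\infty$, a large constant $L\ge10$ ensures
$$|\rho-\bar\rho|\le\frac{\varepsilon}{2v_0K}\,\psi(\rho).$$
We also have $(\bar\rho-1)^2\le C_L\psi(\rho)$. So there is a constant $\omega\in(0,L^{-2}]$ with $\omega P(\bar\rho-1)^2\le\varepsilon\lambda$.

Given $f\in B\mathcal F$, let $f_0$ be $f$ clipped to $[-v_0,2v_0]$. Then $f=f_0+(f-2v_0)_+-(-f-v_0)_+$, and the bounds above give
$$P_nf\le P\Phi+4\varepsilon\lambda,\qquad \Phi=\bar\rho f_0+4(f-v_0)_+-\tfrac14(-f-2v_0)_+.$$
Define $r$ to be $L$ where $f>v_0$, to be $1/L$ where $f<-v_0$, and to be $\bar\rho$ elsewhere. In the three regions:

- If $f>v_0$, then $\Phi\le(L/2+4)f\le Lf-1\le rf-\omega(r-1)^2$.
- If $f<-v_0$, then $\Phi\le-\frac2L\big(2v_0+(|f|-2v_0)_+\big)\le-2|f|/L\le rf-\omega(r-1)^2$.
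- If $|f|\le v_0$, then $\Phi=rf$ and $r=\bar\rho$.

Thus $\Phi\le rf-\omega(r-1)^2+\omega(\bar\rho-1)^2$ everywhere. It follows that
$$P_nf-P(rf)+\omega P(r-1)^2\le5\varepsilon\lambda.\tag{8}$$

The left side of (8) is affine in $f$ on the convex set $B\mathcal F$. It is convex and weakly lower semicontinuous in $r$ on the weakly compact convex set $\{r\in L_2(P):1/L\le r\le L\}$. By the minimax theorem (Fan, 1953), a single $r$ in this set satisfies (8) for all $f$. That is,
$$B\|P_n-rP\|_{\mathcal A}+\omega P(r-1)^2\le5\varepsilon\lambda.$$

Since $\mathbb R^d\in\mathcal A$, we get $|Pr-1|\le5\varepsilon\eta(k)\le1/2$ for large $n$. The normalised density $r/Pr$ lies in $[1/(2L),2L]$ and has variance at most $20\varepsilon\lambda/\omega$. Its discrepancy from $P_n$ is at most $10\varepsilon\eta(k)$. Enlarging $L$ completes the proof. ∎

### B.3 Proof of Theorem 3

**Lemma 12.** *Let $R$ be a probability measure with $\|R-P_n\|_{\mathcal C}\le\eta$ and $\mathrm{KL}(R,Q_s)<\infty$. For $t\ge s$,*
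$$\mathrm{KL}(R,Q_t)+\frac\theta4\sum_{u=s+1}^t\mu_u^2\le\mathrm{KL}(R,Q_s)+4\eta^2\,\#\{u\in(s,t]:\mu_u<4\eta\}.$$

*Proof.* By Hoeffding's lemma and $\alpha_u\le4\mu_u$, the change in divergence in round $u$ is
$$\log Q_{u-1}e^{\alpha_uc_u}-\alpha_uRc_u\le\alpha_u(\eta-\mu_u)+\frac{\alpha_u^2}8\le-\frac{\alpha_u\mu_u}4+\alpha_u\Big(\eta-\frac{\mu_u}4\Big).$$
The first term on the right is at most $-\theta\mu_u^2/4$. The second is nonpositive if $\mu_u\ge4\eta$. Otherwise it is at most $4\mu_u\eta-\mu_u^2\le4\eta^2$. ∎

Taking $R=Q_s$ gives
$$\mathrm{KL}(Q_s,Q_t)+\frac\theta4\sum_{u=s+1}^t\mu_u^2\le4(t-s)D_s^2.\tag{9}$$

**Lemma 13.** *Let $R=rP$ be a probability measure with $1/L\le r\le L$, and put $\chi=P(r-1)^2$. If $z=\mathrm{KL}(P,Q)$ is finite, then*
$$|\mathrm{KL}(R,Q)-\mathrm{KL}(R,P)|\le4Lz+\sqrt{3\chi z}.$$
*Consequently, for every $Q$, the quantities $\mathrm{KL}(R,Q)+\chi$ and $\mathrm{KL}(P,Q)+\chi$ agree up to a factor depending only on $L$.*

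*Proof.* Put $g=\log(dP/dQ)$. The difference to be bounded is $Rg=z+P((r-1)g)$. Since $Pe^{-g}\le1$,
$$z\ge P(e^{-g}-1+g)\ge\tfrac13P\min(g^2,|g|).$$
Use Cauchy–Schwarz on $\{|g|\le1\}$, and $|r-1|\le L$ elsewhere. This gives $|P((r-1)g)|\le\sqrt{3\chi z}+3Lz$ and proves the inequality.

One direction of the comparison follows because $\mathrm{KL}(R,P)\le\chi$. For the other, exchange $P$ and $R$ and use $R(1/r-1)^2\le L\chi$. ∎

*Proof of Theorem 3.* Put $k=\min(n,m^{d/(d+1)})$ and $\lambda=k/n$. Both $m\eta(k)^2$ and $m^{d/(d+1)}/n$ lie in $[\lambda,M\lambda]$.

For (4), we may assume $\mathrm{KL}(P,Q_s)<\infty$. Take $R$ from Theorem 2 with $\varepsilon=1$. Lemma 12 gives $\mathrm{KL}(R,Q_t)\le\mathrm{KL}(R,Q_s)+4M\lambda$. Apply Lemma 13 to both sides.

For (5), work on the events of Theorems 1 and 2, each with failure probability $\delta/2$. Let $b$ come from Theorem 1. Let $R$ and $L$ come from Theorem 2, with $\varepsilon$ chosen below. Suppose that $m/2\le t-s\le m$ and that both $\mathrm{KL}(P,Q_s)$ and $\mathrm{KL}(P,Q_t)$ are at most $\zeta\lambda$. Lemmas 12 and 13 give
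$$\frac\theta4\sum_{u=s+1}^t\mu_u^2\le\big(8L\zeta+2\sqrt{3L\zeta}+4M\varepsilon^2\big)\lambda.$$
Choose first $\varepsilon$, and then $\zeta<b^2/2$, so small that this implies $\sum_u\mu_u^2\le\theta^2b^2\lambda/16$.

By Assumption 2, some $u\in[s,t)$ then satisfies
$$D_u^2\le\frac{b^2\lambda}{8m}\le b^2\eta(k)^2.$$
By (2), $\mathrm{TV}(P,Q_u)\ge b\sqrt\lambda$. By (9), $\mathrm{KL}(Q_u,Q_t)\le b^2\lambda/2$, so Pinsker's inequality gives $\mathrm{TV}(Q_u,Q_t)\le b\sqrt\lambda/2$.

Hence $\mathrm{TV}(P,Q_t)\ge b\sqrt\lambda/2$, and so $\mathrm{KL}(P,Q_t)\ge b^2\lambda/2>\zeta\lambda$. This contradiction proves (5) with $a=\zeta/M$. ∎

### B.4 Proofs of Theorems 4 and 5

Write $K_0=\mathrm{KL}(P,Q_0)$.

**Lemma 14.** *For each $\varrho>0$ there are $T_0$ and $\gamma_0>0$ such that, with probability tending to one, every run has the following two properties.*

1. *Some $s<T_0$ satisfies $\mathrm{KL}(P,Q_s)\le\varrho$.*
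2. *Every $s<T_0$ with $\mu_{s+1}\le\gamma_0$ satisfies $\mathrm{KL}(P,Q_s)\le\varrho$.*

*Proof.* By the Donsker–Varadhan formula and bounded pointwise approximation, there is a smooth compactly supported $G$ with
$$K_0-PG+\log Q_0e^G\le\varrho/2.$$
Lemma 6 gives $C_G\ge1$ such that $|\nu G|\le C_G\|\nu\|_{\mathcal C}$ for all $\nu$.

Put $F_s=\sum_{t\le s}\alpha_tc_t$. Then $\mathrm{KL}(P,Q_s)=K_0-PF_s+\log Q_0e^{F_s}$. Jensen's inequality gives $\log Q_0e^G-\log Q_0e^{F_s}\ge Q_s(G-F_s)$. Therefore
$$\mathrm{KL}(P,Q_s)\le\frac\varrho2+(Q_s-P)(F_s-G)\le\frac\varrho2+\Big(C_G+4\sum_{t\le s}\mu_t\Big)\Big(\frac{\mu_{s+1}}\theta+\epsilon_n\Big).$$
Here $\epsilon_n=\|P_n-P\|_{\mathcal A}$, which tends to zero by the Vapnik–Chervonenkis theorem.

Put $A=4(K_0+1)/\theta$ and $a_s=C_G+4\sqrt{As}$. Since $\sum a_s^{-2}$ diverges, we can choose $T_0$ with
$$\sum_{s<T_0}\Big(\frac{\theta\varrho}{4a_s}\Big)^2>A.$$
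With probability tending to one, $4T_0\epsilon_n^2\le1$ and $a_{T_0}\epsilon_n\le\varrho/4$. On this event, Lemma 12 with $R=P$ gives $\sum_{t\le T_0}\mu_t^2\le A$. By Cauchy–Schwarz, $C_G+4\sum_{t\le s}\mu_t\le a_s$ for $s<T_0$.

So $\mathrm{KL}(P,Q_s)\le\varrho$ whenever $s<T_0$ and $\mu_{s+1}\le\theta\varrho/(4a_s)$. The choice of $T_0$ forces this for some $s$. For the second property take $\gamma_0=\theta\varrho/(4a_{T_0})$. ∎

*Proof of Theorem 4.* Write $T=T_n$ and $x=T/\tau_n$, so that $T^{d/(d+1)}/n=x^{d/(d+1)}$.

(a) Apply (4) with $m=T$ and with $s$ from Lemma 14. With probability at least $1-\delta-o(1)$, every $t\in[T_0,T]$ has $\mathrm{KL}(P,Q_t)\le K(\varrho+x^{d/(d+1)})$. The constant $K$ does not depend on $\varrho$, and both $\varrho$ and $\delta$ are arbitrary.

(b) Apply (5) with $m=T$ and failure probability $\delta/2$. Its right side is at least a constant $2a'>0$. Lemma 14 supplies $s<T_0$ with $\mathrm{KL}(P,Q_s)\le a'$. For large $n$ we have $T-s\ge T/2$, so $\mathrm{KL}(P,Q_T)\ge a'$.

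(c) Take $R$ from Lemma 9 with $k=(T/n)^d=nx^d\le n^d$. For this choice $T\eta(k)^2=1$. Because $\mathbb ER=P$,
$$\mathbb E\,\mathrm{KL}(R,Q_0)=K_0+\mathbb E\,\mathrm{KL}(R,P)=O(\log x).$$
Moreover,
$$\sqrt T\,\mathbb E\|R-P_n\|_{\mathcal A}\le C\Big(\sqrt{\log x}+\frac{\sqrt T\log^2n}n\Big)=O(\log^2x).$$
To see the last step, note that $\sqrt T\log^2n/n$ tends to zero if $T\le n^{7/4}$. Otherwise $x\ge n^{1/4}$, while $\sqrt T\le n$. By Markov's inequality and Lemma 12, with probability tending to one every run has $\sum_{t\le T}\mu_t^2\le\log^5x$.

Let $\Gamma_j=\sum_{T-j<t\le T}\mu_t^2$ and $\beta=\theta^3/16$. Applying (9) with $s=T-j$, together with $D_{T-j}\le\mu_{T-j+1}/\theta$, gives
$$\beta\,\Gamma_j\le j(\Gamma_j-\Gamma_{j-1}).$$
Thus $\Gamma_{j-1}\le e^{-\beta/j}\Gamma_j$. For $m=\lceil\tau_n\rceil$ this yields
$$\Gamma_m\le\Gamma_T\Big(\frac{m+1}{T+1}\Big)^\beta\le(3/x)^\beta\log^5x\to0.$$

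Some $u\in[T-m,T)$ therefore has $mD_u^2\le\Gamma_m/\theta^2\to0$. In particular $D_u=o(\eta(n))$, so (3) gives $\mathrm{TV}(P,Q_u)\to1$. By (9), $\mathrm{KL}(Q_u,Q_T)\le4mD_u^2\to0$. Hence $\mathrm{TV}(P,Q_T)\to1$.

These arguments also apply along subsequences. If $x$ does not tend to zero, some subsequence falls under (b) or (c). This proves the final equivalence. ∎

*Proof of Theorem 5.* The condition in the theorem is equivalent to $\gamma_n/\eta(n)\to\infty$.

Suppose it holds. Put $k=\max\{1,(16/(n\gamma_n^2))^d\}$, so that $\eta(k)\le\gamma_n/4$ and $k/n\to0$. Take $R$ from Theorem 2 with $\varepsilon=1$ and failure probability $\delta$. By Lemma 13, $\mathrm{KL}(R,Q_0)$ is finite. By Lemma 12, every round before stopping lowers $\mathrm{KL}(R,Q_t)$ by at least $\theta\gamma_n^2/4$. Hence $T$ is finite, and Lemma 13 gives
$$\mathrm{KL}(P,Q_T)\le C_L\Big(\min_{s\le T}\mathrm{KL}(P,Q_s)+\frac kn\Big).$$
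By Lemma 14, the minimum is at most $\varrho$ with probability tending to one. Use its first property if $T\ge T_0$, and its second if $T<T_0$, since $\mu_{T+1}<\gamma_n\le\gamma_0$ for large $n$. As $\varrho$ and $\delta$ are arbitrary, $\mathrm{KL}(P,Q_T)\to0$.

Conversely, suppose $\gamma_n/\theta\le M\eta(n)$ along a subsequence, for some $M\ge1$. Whenever $T$ is finite,
$$\|Q_T-P_n\|_{\mathcal H}\le\mu_{T+1}/\theta\le M\eta(n).$$
Apply (2) with $k=(b/M)^{2d}n$. Along the subsequence, for large $n$ and with probability at least $1-\delta$, every run either never stops or has $\mathrm{TV}(P,Q_T)\ge b^{d+1}M^{-d}$. By Pinsker's inequality this rules out consistency. This direction uses neither the update (1) nor the step size, so it holds for every boosting algorithm with this weak learner and stopping rule. ∎
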